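\documentclass[11pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\BB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{assum}{Assumption}

\begin{document}

\title{\Large\bf Multiobjective Balanced Gradient Methods beyond Convexity: Deterministic Oracle Complexity under Bounded Level-Set Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the dimension-free deterministic oracle complexity of multiobjective optimization for $C^1$ quasiconvex objectives with smooth level sets. We assume that the initial level set lies within distance $R$ of the starting point, and that near this set the gradients do not vanish and the sublevel sets have inner tangent balls of radius $r$. The goal is a point, at least as good as the starting point, whose set of common improvements contains no ball of radius larger than $\eps$, where $\eps\le r\le R/12$. If the objectives may be evaluated only within distance $H$ of their initial sublevel sets, the complexity for two or more objectives is
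\[
\widetilde\Theta\Big(\frac{R^2}{r\min\{r,H+\eps\}}+\frac{R}{\sqrt{r\eps}}\Big).
\]
In particular, the balanced gradient method is optimal among deterministic methods that stay in the initial level set, while methods that leave it can accelerate without convexity. Our accelerated method uses only normalized gradients and comparisons of values, so it is unaffected by any imbalance between the objectives.
\end{abstract}

\section{Introduction}

We consider the unconstrained multiobjective problem
\begin{equation}\label{MOP}
\min_{x\in\R^n} f(x)=(f_1(x),\dots,f_m(x))^\top \tag{MOP}
\end{equation}
with a given starting point $x_0$. To treat objectives of very different magnitudes, Yin \cite{Yin} introduced the multiobjective balanced gradient flow
\begin{equation}\label{MBGF}
\dot x(t)+\proj_{C_\alpha(x(t),t)}(0)=0,\qquad C_\alpha(x,t)=\conv\Big\{\frac{\nabla f_i(x)}{\alpha_i(x,t)}\ \Big|\ i=1,\dots,m\Big\}. \tag{MBGF}
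\end{equation}
Under full balancing, $\alpha_i=\|\nabla f_i\|$, this flow does not change when each $f_i$ is composed with its own smooth function of positive derivative. It sees only the sublevel sets. Its natural domain is therefore the class of quasiconvex objectives, which in general cannot be made convex by such a change of scale \cite{Kannai}. We ask how fast \eqref{MOP} can be solved in terms of the sublevel sets alone, and whether the balanced method is the fastest way to do it.

\subsection{Gradient Methods for Multiobjective Optimization}

The multiobjective steepest descent method is due to Fliege and Svaiter \cite{FS}, and its flow was studied by Attouch and Goudou \cite{AG}. Normalizing the gradients was proposed in \cite{Katrutsa}. For convex objectives, \cite{Yin} gives the rate $O(1/t)$ for \eqref{MBGF}, with a constant that depends on the scalings. It also studies an inertial flow with rate $O(1/t^2)$ whose trajectory stays in the initial level set, but there the $\alpha_i$ are constants. The accelerated methods and flows of \cite{TFY,SP,CTY} also rely on convexity of the functions $f_i$. For quasiconvex objectives, the results known to us give convergence of descent methods \cite{BLM,AG,FLP} and the general nonconvex rate $O(1/\sqrt k)$ for stationarity.

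\subsection{Quasiconvex Objectives and Level-Set Methods}

For a single quasiconvex function, normalized subgradient steps reach geometric accuracy $\eps$ in $O(R^2/\eps^2)$ iterations \cite{Nes84,HLS}. Scheinberg and Xiong \cite{SX} recently developed a theory stated entirely in terms of level sets, including the inner tangent ball condition used below. They obtain the same order and prove it optimal for span-based methods in their setting. Acceleration is known under conditions on the function values, such as quasar convexity \cite{HSS}, and from comparisons alone when the function is convex \cite{RM}.

Closest to our upper bound is the work of Liu and Grimmer \cite{LG}, who accelerate feasibility and convex optimization over \emph{fixed} smooth convex sets, given interior points. In our problem the sets are not fixed: we must find the levels at which they nearly touch. The usual tool for this is bisection on the objective value \cite{BV}. The number of bisections depends on the numerical scale of the objectives, and on our class it has no bound.

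\subsection{Main Result}

Let $\rho(x)$ be the radius of the largest ball of points that are at least as good as $x$ in every objective. We call $x$ an \emph{$\eps$-solution} if $f(x)\le f(x_0)$ and $\rho(x)\le\eps$. In one \emph{round}, a method evaluates $f_i$ and $\nabla f_i$ at one point $p_i$ for each $i$. The points $p_i$ may differ, so a round costs at most $m$ evaluations of the full Jacobian. A method has \emph{excursion $H\in[0,\infty]$} if, on every admissible problem, all these points lie in
\begin{equation}\label{NH}
\NN_H=\big\{x\mid \dist\big(x,\{f_i\le f_i(x_0)\}\big)\le H\ \text{ for all } i\big\}.
\end{equation}
Thus $H=0$ forbids evaluations at points where some objective is worse than at $x_0$, and $H=\infty$ is no restriction. Methods know $x_0,r,R,\eps,H$, and computations that do not involve $f$ are free.

\begin{thm}\label{main}
Let $m\ge2$, $0<\eps\le r\le R/12$, $H\in[0,\infty]$ and $h=\min\{r,H+\eps\}$. Consider all problems, in all dimensions, that satisfy Assumptions \ref{A1}--\ref{A3} below (quasiconvexity, inner tangent balls of radius $r$, initial level set within distance $R$ of $x_0$). Let $\mathcal C$ be the least number of rounds within which a deterministic method of excursion $H$ finds an $\eps$-solution of each of them. Then, with an absolute constant $C$,
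\[
\max\Big\{\Big\lfloor\frac{R^2}{12544\,rh}\Big\rfloor,\Big\lfloor\frac{R}{52\sqrt{r\eps}}\Big\rfloor\Big\}\ \le\ \mathcal C\ \le\ C\Big(\frac{R^2}{rh}+\frac{R}{\sqrt{r\eps}}\Big)\ln^{11}\frac R\eps .
\]
The upper bound is attained by a method that uses only the directions $\nabla f_i/\|\nabla f_i\|$ and comparisons between two values of the same objective. Moreover, the balanced gradient method has excursion $0$ and needs at most $43R^2/(r\eps)$ rounds.
\end{thm}

There are three consequences for deterministic methods on this class.
\begin{itemize}
\item For $H=O(\eps)$, the balanced gradient method is optimal up to a constant factor. No inertial scheme that evaluates gradients only in the initial level set can improve its order.
\item For $H\ge r$, the complexity is $\widetilde\Theta(R^2/r^2+R/\sqrt{r\eps})$. So Nesterov's dependence on the accuracy holds, up to logarithms, with no convex representation of the objectives and no bound on their imbalance.
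\item If $\eps\le r^3/R^2$, then an excursion of order $R\sqrt{\eps/r}$ is, up to logarithms, necessary and sufficient for the complexity $R/\sqrt{r\eps}$.
\end{itemize}

The main new tool is a recursive form of Megiddo's parametric search \cite{Megiddo}. For fixed levels, the signed distances to the sublevel sets define a convex problem, which an accelerated method solves in about $k=R/\sqrt{r\eps}$ steps. Parametric search runs this method at the unknown correct levels, and settles each comparison by a full run at known levels. That costs $k^2$, which is the unaccelerated complexity. We settle comparisons by short runs instead, check these decisions by longer runs at longer intervals, and show that few of them are ever undone. Checking and rewinding at several time scales is familiar from interactive coding \cite{Schulman}.

We have not optimized the exponent $11$. We do not know whether the logarithms or the comparisons can be removed.

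\section{Preliminary}

\subsection{Notation}

The norm is Euclidean, $B(x,t)$ is the closed ball, and $t_+=\max\{t,0\}$. Inequalities between vectors are componentwise, and $[a,b]=\{c\in\R^m\mid a\le c\le b\}$ is called a box. Constants in $O(\cdot)$ are absolute. We write
\[
K_i(t)=\{x\mid f_i(x)\le t\},\qquad \LL(f,c)=\bigcap_{i=1}^mK_i(c_i),\qquad \LL_0=\LL(f,f(x_0))=\NN_0,
\]
and $\nu_i(x)=\nabla f_i(x)/\|\nabla f_i(x)\|$.

For a closed convex set $\emptyset\ne K\ne\R^n$, the signed distance is $d_K(x)=\dist(x,K)-\dist(x,\R^n\setminus K)$. It is convex and $1$-Lipschitz, and it decreases when $K$ grows. For $t\ge0$, we have $d_K(x)\le -t$ if and only if $B(x,t)\subseteq K$. For a vector of levels $c$, put
\[
D_c(x)=\max_{i}d_{K_i(c_i)}(x).
\]

\subsection{Assumption}

\begin{assum}\label{A1}
Each $f_i:\R^n\to\R$ is continuously differentiable and quasiconvex.
\end{assum}
\begin{assum}\label{A2}
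For every $x\in\NN_r$ and every $i$, we have $\nabla f_i(x)\ne0$ and $B(x-r\nu_i(x),r)\subseteq K_i(f_i(x))$.
\end{assum}
\begin{assum}\label{A3}
$\LL_0\subseteq B(x_0,R)$.
\end{assum}

These assumptions are in force in the rest of this section and in Sections \ref{sec:bg} and \ref{sec:acc}. Assumption \ref{A2} bounds the curvature of the level sets by $1/r$. By the descent lemma,
\begin{equation}\label{suff}
\varphi\text{ has an $L$-Lipschitz gradient and }\|\nabla\varphi(x)\|\ge Lr
\ \Longrightarrow\
\varphi\le\varphi(x)\text{ on }B\Big(x-r\frac{\nabla\varphi(x)}{\|\nabla\varphi(x)\|},r\Big).
\end{equation}
Hence Assumption \ref{A2} holds for some $r>0$ whenever the $f_i$ are quasiconvex with Lipschitz gradients, $\LL_0$ is bounded, and no individual gradient vanishes on $\LL_0$.

\subsection{Merit function}

A point $x$ is a weak Pareto point if no $z$ satisfies $f(z)<f(x)$. The usual merit function is $u_0(x)=\sup_z\min_i(f_i(x)-f_i(z))$ \cite{TFYmerit}. It depends on the scale of each objective. We use instead
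\[
\rho(x)=\max\{t\ge0\mid B(w,t)\subseteq\LL(f,f(x))\text{ for some }w\}=-\min_w D_{f(x)}(w),\qquad x\in\LL_0 .
\]

\begin{lem}\label{merit}
A point $x\in\LL_0$ is a weak Pareto point if and only if $\rho(x)=0$. If every $f_i$ is $M$-Lipschitz, then $u_0(x)\le M\rho(x)$.
\end{lem}
\begin{proof}
The set $\{z\mid f(z)<f(x)\}$ is open. It equals the interior of $\LL(f,f(x))$, since the gradients do not vanish on $\LL_0$. This gives the first claim. If $f_i(x)-f_i(z)\ge Mt>0$ for all $i$, then $B(z,t)\subseteq\LL(f,f(x))$, which gives the second.
\end{proof}

\subsection{Properties of level sets}

\begin{lem}\label{geom}
Fix $i$, write $\nu=\nu_i$, and let $p,p'\in\NN_r$. Let $K=K_i(t)$ be nonempty and different from $\R^n$.
\begin{itemize}
\item[\rm(a)] If $f_i(p)\ge t$, then $d_K(x)\ge\ip{\nu(p)}{x-p}$ for all $x$.
\item[\rm(b)] If $f_i(p)\le t$, then $d_K(x)\le\|x-p+r\nu(p)\|-r\le\ip{\nu(p)}{x-p}+\frac1{2r}\|x-p\|^2$ for all $x$.
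\item[\rm(c)] $\|\nu(p)-\nu(p')\|^2\le\frac2r\|p-p'\|$. If $f_i(p)=f_i(p')$, then $\|\nu(p)-\nu(p')\|\le\frac1r\|p-p'\|$.
\end{itemize}
\end{lem}
\begin{proof}
By quasiconvexity, $K_i(f_i(p))$ lies in the half-space $\{x\mid\ip{\nu(p)}{x-p}\le0\}$, which gives (a). Part (b) follows from Assumption \ref{A2} and $\|z\|\le(\|z\|^2+r^2)/(2r)$. For (c), suppose $f_i(p')\le f_i(p)$. The point $p'-r\nu(p')+r\nu(p)$ belongs to $K_i(f_i(p))$, hence to the above half-space. This says that
\[
\tfrac r2\|\nu(p)-\nu(p')\|^2\le\ip{\nu(p)}{p-p'},
\]
and the first claim follows. If the values are equal, add the same inequality with $p$ and $p'$ exchanged.
\end{proof}

\section{Balanced gradient method}\label{sec:bg}

We study the explicit discretization of \eqref{MBGF} with $\alpha_i=\|\nabla f_i\|$, together with an offset $s\in[0,r/128]$. Given $y_0\in\LL_0$, put $\nu_{i,-1}=\nu_i(y_0)$ and, for $k\ge0$,
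\begin{equation}\label{BGM}
\left\{\begin{aligned}
&p_{i,k}=y_k-s\,\nu_{i,k-1},\qquad \nu_{i,k}=\nu_i(p_{i,k}),\\
&g_k=\proj_{\conv\{\nu_{1,k},\dots,\nu_{m,k}\}}(0),\qquad y_{k+1}=y_k-\tfrac r8\,g_k .
\end{aligned}\right.\tag{BGM$_s$}
\end{equation}
The case $s=0$ is the \emph{balanced gradient method}. The case $s>0$ will initialize the accelerated method. Let $a_k=(f_1(p_{1,k}),\dots,f_m(p_{m,k}))$.

\subsection{Basic estimates}

\begin{lem}\label{basic}
The iteration \eqref{BGM} is well defined, and:
\begin{itemize}
\item[\rm(i)] $p_{i,k}\in\NN_{2s}$, $\ f(y_0)\ge a_0\ge a_1\ge\cdots$, and $D_{a_k}(y_k)\le s$;
\item[\rm(ii)] $\|g_k\|^2\le\frac2r\,(s-\inf D_{a_k})$;
\item[\rm(iii)] $\ip{g_k}{y_k-w}\ge\frac56s-D_{a_l}(w)$ for all $l\ge k$ and $w\in\R^n$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Assumption \ref{A2} gives $a_0\le f(y_0)$. Suppose $a_k\le f(y_0)$. Since $\|p_{i,k}-p_{j,k}\|\le2s$ and $p_{j,k}\in K_j(f_j(x_0))$ for all $j$, we have $p_{i,k}\in\NN_{2s}$. The projection theorem gives $\ip{\nu_{i,k}}{g_k}\ge\|g_k\|^2$. Therefore the three vectors $0$, $g_k$ and $\nu_{i,k}-\nu_{i,k-1}$ lie in $B(\nu_{i,k},1)$. So does their convex combination
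\[
\tfrac18g_k+\tfrac sr(\nu_{i,k}-\nu_{i,k-1})=\tfrac1r(p_{i,k}-p_{i,k+1}).
\]
Hence $p_{i,k+1}\in B(p_{i,k}-r\nu_{i,k},r)$ and $a_{k+1}\le a_k$. The last claim holds because $\|y_k-p_{i,k}\|=s$.

(ii) By Lemma \ref{geom}(b), the signed distance from $p_{i,k}-rg_k$ to $K_i(f_i(p_{i,k}))$ is at most $-\frac r2\|g_k\|^2$. Thus $D_{a_k}(y_k-rg_k)\le s-\frac r2\|g_k\|^2$.

(iii) With $p_{i,-1}=y_0$, Lemma \ref{geom}(c) gives $\|\nu_{i,k}-\nu_{i,k-1}\|^2\le\frac2r(\frac r8+2s)\le\frac13$. So $\ip{\nu_{i,k}}{\nu_{i,k-1}}\ge\frac56$. By (i) and Lemma \ref{geom}(a),
\[
\ip{\nu_{i,k}}{y_k-w}=s\ip{\nu_{i,k}}{\nu_{i,k-1}}+\ip{\nu_{i,k}}{p_{i,k}-w}\ge\tfrac56s-D_{a_l}(w).
\]
Now take a convex combination over $i$.
\end{proof}

\subsection{Convergence analysis}

\begin{thm}\label{rate}
Suppose Assumptions \ref{A1}--\ref{A3} hold. The balanced gradient method started at $y_0=x_0$ satisfies $f(y_{k+1})\le f(y_k)$ and
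\[
\rho(y_k)\le\frac{43R^2}{r(k+1)}.
\]
\end{thm}
\begin{proof}
Here $a_k=f(y_k)$, so $\rho_k=\rho(y_k)$ is non-increasing. Let $k\le l$ with $0<\rho_k\le2\rho_l$, and let $w$ be the center of a largest ball in $\LL(f,a_l)$. For $k\le j\le l$, Lemma \ref{basic} gives
\[
\|y_{j+1}-w\|^2\le\|y_j-w\|^2-\frac r4\rho_l+\frac{r^2}{64}\cdot\frac{4\rho_l}r=\|y_j-w\|^2-\frac{3r}{16}\rho_l .
\]
As $\|y_k-w\|\le2R$, we get $l-k+1\le64R^2/(3r\rho_l)$. Thus, for any $\eta>0$, at most $64R^2/(3r2^q\eta)$ indices $j$ have $\rho_j\in(2^q\eta,2^{q+1}\eta]$. Summing over $q\ge0$, at most $43R^2/(r\eta)$ indices have $\rho_j>\eta$. If $\rho_k>0$, let $\eta$ increase to $\rho_k$.
\end{proof}

\subsection{Finding an infeasible level}

From now on, $\BB=B(x_0,3R)$.

\begin{lem}\label{init}
Let $0<s\le r/128$ and $r\le R$. In $O(R^2/(rs))$ rounds inside $\NN_{2s}$, one finds $\bar y\in\BB$ and a vector of levels $\underline a\le f(x_0)$ with $\LL(f,\underline a)=\emptyset$ and $D_{\underline a}(\bar y)\le s$.
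\end{lem}
\begin{proof}
Use Theorem \ref{rate} to find $y_0\in\LL_0$ with $\rho(y_0)\le s$, and run \eqref{BGM} from it. Since $D_{a_k}\ge D_{f(y_0)}\ge-s$, we have $\|g_k\|^2\le4s/r$. Suppose $w\in\LL(f,a_l)$. Then, for $k\le l$,
\[
\|y_{k+1}-w\|^2\le\|y_k-w\|^2-\frac{5rs}{24}+\frac{rs}{16}\le\|y_k-w\|^2-\frac{rs}8 .
\]
Since $w,y_0\in B(x_0,R)$, this implies $l+1\le32R^2/(rs)$ and $y_{l+1}\in\BB$. Stop at the first $l$ for which one of these two conclusions fails, and return $\bar y=y_l$ and $\underline a=a_l$.
\end{proof}

\section{Accelerated balanced method}\label{sec:acc}

In this section we prove the upper bound of Theorem \ref{main}. Put $s=\min\{H,r\}/128$. If $s<\eps$, then $h\le129\eps$ and Theorem \ref{rate} suffices. So we assume $\eps\le s$, which gives $h\le129s$. Take $\bar y$ and $\underline a$ from Lemma \ref{init}. All vectors of levels below lie in $[\underline a,f(x_0)]$. Define
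\[
F_c=\max\{-s,D_c\}.
\]
This function is convex and $1$-Lipschitz, it is non-increasing in $c$, and $F_c(\bar y)\le s$. The parameters of the method are
\[
\Lambda=\ln\frac R\eps,\qquad \mu=\frac{\eps}{300R^2},\qquad \theta=\min\Big\{\sqrt{\mu r},\frac s{3R}\Big\},\qquad P=\lceil\Lambda^2\rceil,\qquad \delta=\frac{\eps}{(112P^N)^2},
\]
where $N$ is the least integer with $P^N\ge\Lambda/\theta$. Since $1/\theta\le18R/\eps$, we have
\begin{equation}\label{sizes}
N=O(\Lambda),\qquad P^N=O(\Lambda^3/\theta),\qquad \ln\frac R{\theta\delta}=O(\Lambda),\qquad \frac\mu2\|x-x'\|^2\le\frac\eps{16}\quad(x,x'\in\BB).
\end{equation}

We call a procedure \emph{comparison-based} if it accesses $c$ only as follows. After evaluating $f_i$ at a point $p$, it may ask to be told one of the statements ``$f_i(p)\le c_i$'' and ``$f_i(p)\ge c_i$''. The statement given must be true. When both are true, the procedure must work with either. Apart from this, it uses only the directions $\nu_i$ at the evaluated points.

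\subsection{Local models}

\begin{lem}\label{model}
Let $x\in\BB$, $F_c(x)\le3s$ and $0<\delta'\le s$. A comparison-based procedure with $O(\ln^2(R/\delta'))$ rounds inside $\NN_{7s}$ finds a convex piecewise affine function $\ell$ such that $\ell\le F_c$ on $\BB$ and
\[
F_c(x')\le\ell(x')+\tfrac1r\|x'-x\|^2+\delta'\qquad\text{for all }x'\in\BB\cap B(x,s).
\]
\end{lem}
\begin{proof}
We treat the objectives in parallel. Fix $i$, and write $K=K_i(c_i)$ and $\nu=\nu_i$. All evaluations take place in $B(x,4s)\subseteq\NN_{7s}\subseteq\NN_r$. By Lemma \ref{geom}(c), $\nu$ maps this ball into
\[
\mathcal V=\{e\mid \|e\|=1,\ \|e-\nu(x)\|\le\tfrac14\}.
\]
Any two elements of $\mathcal V$ have inner product at least $\frac78$.

First evaluate $f_i$ at $p=x+3s\nu(x)$. If the answer is $f_i(p)\le c_i$, then Lemma \ref{geom}(b) gives $d_K(x)\le-\frac{21}8s+\frac{9s^2}{2r}\le-2s$. In this case $d_K\le-s$ on $B(x,s)$, and we discard the index $i$.

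Otherwise $f_i(p)\ge c_i$. For $e\in\mathcal V$, the function $t\mapsto f_i(x+te)$ is strictly increasing on $[-4s,4s]$. It exceeds $c_i$ at $t=4s$, because Lemma \ref{geom}(a) at $p$ gives $d_K(x+4se)\ge\frac72s-3s>0$. It is below $c_i$ at $t=-4s$, because otherwise Lemma \ref{geom}(a) at $x-4se$ would give $d_K(x)\ge\frac72s>3s$. So it equals $c_i$ at a unique $t(e)\in(-4s,4s)$. Define $\Gamma:\mathcal V\to\mathcal V$ by $\Gamma(e)=\nu(x+t(e)e)$.

Let $e,e'\in\mathcal V$ with $t=t(e)\le t'=t(e')$. The corresponding boundary points differ by $(t'-t)e'+t(e'-e)$, and this vector has nonpositive inner product with $\Gamma(e)$. Hence $t'-t\le5s\|e-e'\|$, and the two points are at distance at most $9s\|e-e'\|$. By Lemma \ref{geom}(c), $\Gamma$ is a contraction with factor $9s/r\le\frac12$.

Let $e^*$ be its fixed point, $t^*=t(e^*)$ and $\ell^*(x')=\ip{e^*}{x'-x}-t^*$. Lemma \ref{geom}(a),(b) at $x+t^*e^*$ give
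\[
\ell^*(x')\le d_K(x')\le\|x'-x+(r-t^*)e^*\|-r\le\ell^*(x')+\frac{\|x'-x\|^2}{2(r-t^*)}\le\ell^*(x')+\frac1r\|x'-x\|^2 .
\]

It remains to approximate $\ell^*$. Bisection, with ties answered either way, finds $\tilde t\in[-4s,4s]$ with $|\tilde t-t(e)|\le\eta$ in $O(\ln(s/\eta))$ rounds. The vector $\nu(x+\tilde te)\in\mathcal V$ is then within $\sqrt{2\eta/r}$ of $\Gamma(e)$. After $j$ such approximate iterations of $\Gamma$ from $\nu(x)$, we obtain $\tilde e$ with $\|\tilde e-e^*\|\le2^{-j}+2\sqrt{2\eta/r}$. One more bisection gives $\tilde t$ with $|\tilde t-t^*|\le\eta+5s\|\tilde e-e^*\|$. Take $j=O(\ln(R/\delta'))$ large enough and $\eta$ a small absolute multiple of $r(\delta'/R)^2$. Then $|\tilde t-t^*|+6R\|\tilde e-e^*\|\le\delta'/2$. So
\[
\ell_i(x')=\ip{\tilde e}{x'-x}-\tilde t-\delta'/2
\]
satisfies $\ell_i\le\ell^*\le\ell_i+\delta'$ on $\BB$. Let $\ell$ be the maximum of $-s$ and of the functions $\ell_i$ for the indices not discarded.
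\end{proof}

\subsection{Proximal subproblem at a fixed level}

For $y,\hat z\in\BB$ and $\tau\in[\theta,1]$, define
\begin{equation}\label{prox}
\Psi_c(v)=F_c\big((1-\tau)y+\tau v\big)+\frac\mu2\|v-\hat z\|^2,\qquad V(c)=\min_{v\in\BB}\Psi_c(v).
\end{equation}
Both are non-increasing in $c$. We solve this problem by a standard accelerated scheme with inexact models, in the style of \cite{AT,DGN}.

\begin{lem}\label{solver}
Suppose $F_c(y)\le\frac32s$. A comparison-based procedure with $O(\Lambda^3\tau/\theta)$ rounds inside $\NN_{7s}$ finds $\tilde v\in\BB$ and $\tilde V\in\R$ with $\Psi_c(\tilde v)\le\tilde V\le V(c)+\delta$.
\end{lem}
\begin{proof}
Put $\beta=\theta/(2\tau)\le\frac12$ and $\delta'=\theta\delta/8\le\beta\delta/4$. Write $A(v)=(1-\tau)y+\tau v$ and $q(v)=\frac\mu2\|v-\hat z\|^2$. Start from $v_0=\xi_0=y$. At step $j$, let $\ell_j$ be the model of Lemma \ref{model} at the point $x_j=A((1-\beta)v_j+\beta\xi_j)$, and set
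\[
\xi_{j+1}=\arg\min_{\xi\in\BB}\Big\{\ell_j(A\xi)+q(\xi)+\frac{\mu(1-\beta)}{2\beta}\|\xi-\xi_j\|^2\Big\},\qquad v_{j+1}=(1-\beta)v_j+\beta\xi_{j+1}.
\]
Suppose for now that $F_c(x_j)\le3s$, so that the model is available. We have $\|Av_{j+1}-x_j\|=\frac\theta2\|\xi_{j+1}-\xi_j\|\le3\theta R\le s$, and $\theta^2/(4r)\le\mu(1-\beta)/2$. The two model inequalities and convexity therefore give
\[
\Psi_c(v_{j+1})\le(1-\beta)\Psi_c(v_j)+\beta\Big[\ell_j(A\xi_{j+1})+q(\xi_{j+1})+\frac{\mu(1-\beta)}{2\beta}\|\xi_{j+1}-\xi_j\|^2\Big]+\delta'.
\]
The bracket is the minimum of a $(\mu/\beta)$-strongly convex function. For every $w\in\BB$, it is at most
\[
\Psi_c(w)+\frac{\mu(1-\beta)}{2\beta}\|w-\xi_j\|^2-\frac\mu{2\beta}\|w-\xi_{j+1}\|^2 .
\]
So $e_j(w)=\Psi_c(v_j)-\Psi_c(w)+\frac\mu2\|w-\xi_j\|^2$ satisfies $e_{j+1}\le(1-\beta)e_j+\delta'$, and
\[
e_j(w)\le(1-\beta)^je_0(w)+\delta/4 .
\]

Since $e_0(y)=0$, we get $F_c(Av_j)\le\Psi_c(y)+\delta/4\le2s$. As $\|x_j-Av_j\|\le s$, the condition $F_c(x_j)\le3s$ holds by induction.

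Finally, $e_0(w)\le3s$ on $\BB$. After $j=\lceil\beta^{-1}\ln(12s/\delta)\rceil$ steps we thus have $\Psi_c(v_j)\le V(c)+\delta/2$. Take $\tilde v=v_j$, compute one more model $\ell$ at $A\tilde v$, and put $\tilde V=\ell(A\tilde v)+\delta'+q(\tilde v)$. By \eqref{sizes}, we used $O(\Lambda\tau/\theta)$ models, each costing $O(\Lambda^2)$ rounds.
\end{proof}

\subsection{Lyapunov function}

Let $\omega(x)=\frac\mu2\|x-\bar y\|^2$, $\Phi_c=F_c+\omega$ and $\zeta=7\sqrt{\eps\delta}=\eps/(16P^N)$. A \emph{state} is a pair $(y,z)\in\BB\times\BB$. Define
\[
\mathcal E_c(y,z;w)=\Phi_c(y)-\Phi_c(w)+\frac\mu2\|w-z\|^2 .
\]

\begin{Def}
A state $(y,z)$ has \emph{age $t$ on a box $I$}, where $0\le t\le P^N$, if
\begin{equation}\label{age}
\mathcal E_c(y,z;w)\le(1-\theta)^t\big(F_c(\bar y)-F_c(w)\big)+t\zeta\qquad\text{for all }c\in I,\ w\in\BB .
\end{equation}
\end{Def}

The state $(\bar y,\bar y)$ has age $0$ on $[\underline a,f(x_0)]$. A state keeps its age when the box shrinks. Taking $w=\bar y$ in \eqref{age} gives $F_c(y)\le s+\eps/16$ for $c\in I$, so Lemma \ref{solver} applies at $y$ for all these $c$.

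The \emph{subproblem of length $k$} at the state $(y,z)$ is \eqref{prox} with
\[
\tau=1-(1-\theta)^k\in[\theta,k\theta],\qquad \hat z=\tau\bar y+(1-\tau)z .
\]
Lemma \ref{solver} solves it in $O(k\Lambda^3)$ rounds. The next lemma says that one such solution does the work of $k$ accelerated steps. It is a contracting proximal step in the sense of \cite{DN}.

\begin{lem}\label{step}
Let $(y,z)$ have age $t$ on $I$, and let $k\ge1$ with $t+k\le P^N$. Suppose that $z^+\in\BB$ satisfies $\Psi_c(z^+)\le V(c)+5\delta$ for all $c\in I$ in the subproblem of length $k$. Then $(y^+,z^+)$, with $y^+=(1-\tau)y+\tau z^+$, has age $t+k$ on $I$.
\end{lem}
\begin{proof}
Fix $c\in I$ and $w\in\BB$. By strong convexity, $z^+$ is within $\sqrt{10\delta/\mu}$ of the minimizer of $\Psi_c$ on $\BB$. Since $\BB$ has diameter $6R$ and $5\delta+6R\sqrt{10\mu\delta}\le\zeta$, it follows that
\[
\Psi_c(z^+)+\frac\mu2\|w-z^+\|^2\le\Psi_c(w)+\zeta .
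\]
There is a constant $\kappa$ with $\frac\mu2\|v-\hat z\|^2+\kappa=\tau\omega(v)+\frac{\mu(1-\tau)}2\|v-z\|^2$ for all $v$. Convexity of $F_c$ and of $\omega$ then gives
\begin{align*}
\Psi_c(w)+\kappa&\le(1-\tau)F_c(y)+\tau\Phi_c(w)+\tfrac{\mu(1-\tau)}2\|w-z\|^2,\\
\Psi_c(z^+)+\kappa&\ge F_c(y^+)+\tau\omega(z^+)\ge\Phi_c(y^+)-(1-\tau)\omega(y).
\end{align*}
Together, these three inequalities yield $\mathcal E_c(y^+,z^+;w)\le(1-\theta)^k\mathcal E_c(y,z;w)+\zeta$.
\end{proof}

\subsection{Recursive search for the level}

A \emph{test} on a box is any function $\chi$ from the box to $\{0,1\}$. It need not be monotone. We say that $\chi$ \emph{splits} $[a,b]$ if $\chi(a)=1$ and $\chi(b)=0$.

We now define procedures $\mathsf{Advance}_j(S,I,\chi)$ for $j=0,\dots,N$. The input is a box $I=[a,b]$, a test $\chi$ that splits it, and a state $S$ of age $t\le P^N-P^j$ on $I$. The output is to be a sub-box that is still split by $\chi$, and a state of age $t+P^j$ on this sub-box.

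\medskip\noindent\textbf{Procedure $\mathsf{Advance}_0$.}
Run the procedure of Lemma \ref{solver} on the subproblem of length $1$ at $S$, without specifying $c$. Answer the comparisons of each round as follows.
\begin{enumerate}
\item Let $c'_i$ be the point of $[a_i,b_i]$ nearest to $f_i(p_i)$. Put $c_i'=a_i$ if no comparison is asked for the index $i$.
\item Replace $[a,b]$ by $[c',b]$ if $\chi(c')=1$, and by $[a,c']$ otherwise.
\item In the new box, each compared value satisfies $f_i(p_i)\le a_i$ or $f_i(p_i)\ge b_i$. Answer ``$f_i(p_i)\le c_i$'' in the first case, and ``$f_i(p_i)\ge c_i$'' otherwise.
\end{enumerate}
Return the final box and the state of Lemma \ref{step} with $z^+=\tilde v$.

\medskip\noindent\textbf{Procedure $\mathsf{Advance}_j$, $j\ge1$.}
For $c\in I$, let $\tilde v(c),\tilde V(c)$ denote the output of Lemma \ref{solver} for the subproblem of length $P^j$ at the \emph{input} state $S$, with ties always answered by ``$\le$''. These are computed when needed. Put $S'=S$ and repeat the following steps.
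\begin{enumerate}
\item If $\tilde V(a)-\tilde V(b)\le4\delta$, return $[a,b]$ and the state obtained from $S$ by Lemma \ref{step} with $z^+=\tilde v(a)$.
\item Define the test $\chi'$ by $\chi'(c)=1$ if and only if $\tilde V(c)\ge\frac12(\tilde V(a)+\tilde V(b))$. Call $\mathsf{Advance}_{j-1}(S',[a,b],\chi')$, and denote its output by $[a',b']$ and $S''$.
\item If $\chi(a')=0$, \emph{reject}: replace $[a,b]$ by $[a,a']$. Otherwise, if $\chi(b')=1$, \emph{reject}: replace $[a,b]$ by $[b',b]$. Otherwise \emph{accept}: replace $[a,b]$ by $[a',b']$ and $S'$ by $S''$.
\item After the $P$-th acceptance, return $[a,b]$ and $S'$.
\end{enumerate}

\begin{lem}\label{advance}
Each $\mathsf{Advance}_j$ returns a sub-box split by $\chi$ and a state of age $t+P^j$ on it. It evaluates $\chi$ at most $O(\Lambda^3)$ times. Apart from these evaluations of $\chi$, it uses $O(\Lambda^8P^j)$ rounds, all inside $\NN_{7s}$.
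\end{lem}
\begin{proof}
\emph{The case $j=0$.} The box remains split by $\chi$. All answers given so far are true for every $c$ in the current box, so the run is a valid run of Lemma \ref{solver} for all these $c$ at once. It therefore has $O(\Lambda^3)$ rounds, with one evaluation of $\chi$ in each, and Lemma \ref{step} applies on the final box.

\emph{Correctness for $j\ge1$.} In Step 2, the test $\chi'$ splits $[a,b]$ because Step 1 did not return. In Step 3, the new box is split by $\chi$ in all three cases. After $i$ acceptances, $S'$ has age $t+iP^{j-1}$ on the current box, by induction on $j$. So the recursive calls have valid input, and the output of Step 4 is correct. If Step 1 returns, then for every $c\in[a,b]$,
\[
\Psi_c(\tilde v(a))\le\Psi_a(\tilde v(a))\le\tilde V(a)\le\tilde V(b)+4\delta\le V(b)+5\delta\le V(c)+5\delta .
\]
Thus Lemma \ref{step} shows that this output is correct too.

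\emph{Number of rejections.} Consider the gap $G=V(a)-V(b)$. The function $V$ is fixed during the call and is non-increasing, so $G$ never increases. Initially $G\le3s$, because $-s\le V\le2s$ on $I$. The recursive call returns a box with $\chi'(a')=1$ and $\chi'(b')=0$. Since $V\le\tilde V\le V+\delta$, this gives
\[
V(a')\ge\frac{V(a)+V(b)}2-\delta,\qquad V(b')\le\frac{V(a)+V(b)}2+\delta .
\]
Hence either kind of rejection replaces $G$ by at most $G/2+\delta$. After $J=\lceil\log_2(3s/\delta)\rceil=O(\Lambda)$ rejections we have $G\le3\delta$, and Step 1 returns. So there are at most $P+J$ recursive calls, and at most $2(P+J)=O(\Lambda^2)$ evaluations of $\chi$.

\emph{Cost.} Let $C_j$ be the largest number of rounds used by $\mathsf{Advance}_j$ outside the evaluations of its own test. One evaluation of $\tilde V$, and hence of $\chi'$, costs $O(\Lambda^3P^j)$ rounds. Each recursive call evaluates $\chi'$ at most $O(\Lambda^3)$ times if $j=1$, and at most $O(\Lambda^2)$ times if $j\ge2$. Therefore $C_0=O(\Lambda^3)$, $C_1=O(\Lambda^8P)$, and
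\[
\frac{C_j}{P^j}\le\Big(1+\frac JP\Big)\frac{C_{j-1}}{P^{j-1}}+O(\Lambda^7)\qquad(j\ge2).
\]
Now $N=O(\Lambda)$ and $(1+J/P)^N\le e^{JN/P}=O(1)$. It follows that $C_j=O(\Lambda^8P^j)$ for all $j\le N$.
\end{proof}

\subsection{Complexity analysis}

For $\tau=1$ and $y=\hat z=\bar y$, the function \eqref{prox} is $\Phi_c$. Let $W(c)$ be the value returned by Lemma \ref{solver} in this case, with ties answered by ``$\le$''. Define the test
\[
\chi_0(c)=1\iff W(c)\ge-\eps/2 .
\]
The \emph{accelerated balanced method} first computes $\bar y$ and $\underline a$. If $\chi_0(f(x_0))=1$, it outputs $x_0$. Otherwise it calls $\mathsf{Advance}_N\big((\bar y,\bar y),[\underline a,f(x_0)],\chi_0\big)$ and outputs the first component $y$ of the resulting state.

\begin{thm}\label{upper}
Suppose Assumptions \ref{A1}--\ref{A3} hold, $r\le R/12$, and $\eps\le s=\min\{H,r\}/128$. The accelerated balanced method has excursion $H$ and returns an $\eps$-solution in
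\[
O\Big(\frac{R^2}{rs}+\Big(\frac Rs+\frac R{\sqrt{r\eps}}\Big)\ln^{11}\frac R\eps\Big)
\]
rounds. It uses only the directions $\nu_i$ and comparisons between two values of the same objective.
\end{thm}
\begin{proof}
By \eqref{sizes} and Lemma \ref{solver},
\[
\min_\BB F_c\le\min_\BB\Phi_c\le W(c)\le\min_\BB F_c+\eps/8 .
\]
We first show that
\begin{equation}\label{one}
\chi_0(c)=1\ \text{ and }\ f(x)\le c\quad\Longrightarrow\quad x\text{ is an $\eps$-solution}.
\end{equation}
Indeed, $f(x)\le c\le f(x_0)$. If $B(w,t)\subseteq\LL(f,c)$, then $w\in\BB$ and $-\frac58\eps\le F_c(w)\le\max\{-s,-t\}$. As $s\ge\eps$, this forces $t\le\frac58\eps$. This proves \eqref{one} and settles the case $\chi_0(f(x_0))=1$.

In the other case, $\chi_0$ splits $[\underline a,f(x_0)]$, since $\LL(f,\underline a)=\emptyset$ gives $F_{\underline a}>0$. By Lemma \ref{advance}, we obtain a box $[a,b]$ split by $\chi_0$ and a state $(y,z)$ of age $P^N$ on it. Let $c\in[a,b]$ satisfy $\chi_0(c)=0$. Apply \eqref{age} with $w$ a minimizer of $\Phi_c$ on $\BB$, and use $(1-\theta)^{P^N}\le e^{-\Lambda}=\eps/R$. This gives
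\begin{equation}\label{zero}
F_c(y)\le\min_\BB\Phi_c+\frac{2s\eps}R+\frac\eps{16}\le W(c)+\frac\eps8<0 .
\end{equation}
So $y$ is an interior point of $\LL(f,c)\subseteq\LL_0$. The gradients do not vanish there, so $f(y)<c$.

This applies to $c=b$. Hence the componentwise maximum $c^*=\max\{a,f(y)\}$ lies in $[a,b]$. If $\chi_0(c^*)=0$, then $f(y)<c^*$ by \eqref{zero}, so $c^*=a$. This contradicts $\chi_0(a)=1$. Therefore $\chi_0(c^*)=1$, and $y$ is an $\eps$-solution by \eqref{one}.

The initialization costs $O(R^2/(rs))$ rounds. The test $\chi_0$ is evaluated $O(\Lambda^3)$ times, at $O(\Lambda^3/\theta)$ rounds each. The rest costs $O(\Lambda^8P^N)=O(\Lambda^{11}/\theta)$ rounds, and $1/\theta=O(R/s+R/\sqrt{r\eps})$. All evaluations lie in $\NN_{7s}\subseteq\NN_H$. Finally, every level $c_i$ that the method handles is the value of $f_i$ at an evaluated point, and it is only ever compared with other such values.
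\end{proof}

Since $R/s\le R^2/(rs)\le129R^2/(rh)$, the upper bound of Theorem \ref{main} follows.

\section{Lower bounds}

We use the resisting-oracle argument of Nemirovsky and Yudin \cite{NY}. Throughout this section, $m\ge2$ and $0<\eps\le r\le R/12$. Write $x=(t,y)\in\R\times\R^{n-1}$ and take $x_0=0$. Given orthonormal vectors $e_1,\dots,e_T\in\R^{n-1}$, put $y_j=\ip{e_j}y$. In both constructions,
\[
f_2(t,y)=f_1(-t,y),\qquad f_i=f_1\quad(i\ge3).
\]

\begin{lem}\label{resist}
Let $T\ge1$ and $n>(m+1)T$. Suppose that each choice of $e_1,\dots,e_T$ defines a problem satisfying Assumptions \ref{A1}--\ref{A3}, and that:
\begin{itemize}
\item[\rm(a)] at a point $x\in\NN_H$ with $y_k=\dots=y_T=0$, the values and gradients of the objectives are determined by $x$ and $e_1,\dots,e_k$;
\item[\rm(b)] no point with $y_T=0$ is an $\eps$-solution.
\end{itemize}
Then every deterministic method of excursion $H$ needs at least $T$ rounds on one of these problems.
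\end{lem}
\begin{proof}
Suppose that a method always stops within $T-1$ rounds. Once it has named the points of round $k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $y$-components of all points named so far. Consider any choice of the later vectors that is orthogonal to these components. By induction and (a), the answers in rounds $1,\dots,k$ are the same for all such choices, and so is the next action of the method. When the method stops, choose the remaining vectors, which include $e_T$, orthogonal also to the $y$-component of its output. The dimension allows all these choices. The result contradicts (b).
\end{proof}

\subsection{The cost of a small excursion}

\begin{thm}\label{lowerA}
Let $h=\min\{r,H+\eps\}$, $T=\lfloor R^2/(12544\,rh)\rfloor$ and $n>(m+1)T$. Every deterministic method of excursion $H$ needs at least $T$ rounds to find an $\eps$-solution of some problem satisfying Assumptions \ref{A1}--\ref{A3}.
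\end{thm}
\begin{proof}
Assume $T\ge1$. Put $\Delta=7\sqrt{rh}$, so that $2\Delta\sqrt T\le R/8$. For $\sigma\in\R$, define
\[
\gamma_0(\sigma)=3r-3h+\frac{h\sigma}T,\qquad \gamma(\sigma)=2\Delta(1-2^{-\sigma-1}),\qquad \varrho(\sigma)=\frac R4(1+2^{-\sigma}).
\]
Note that $\gamma(-1)=0$, $\gamma(0)=\Delta$ and $\gamma<2\Delta$. Let
\[
\Theta(x,\sigma)=(\gamma_0(\sigma)-t)_+^2+\sum_{j=1}^T(\gamma(\sigma-j)-y_j)_+^2+(\|y\|-\varrho(\sigma))_+^2 .
\]
This function is $C^1$, and it is convex in $x$. For fixed $x$, it vanishes for very negative $\sigma$, tends to $\infty$ as $\sigma\to\infty$, and has $\partial_\sigma\Theta>0$ wherever $\Theta>0$. So the equation $\Theta(x,\sigma)=9r^2$ has a unique solution $\sigma(x)$, which is $C^1$ in $x$. Put $f_1(x)=-\sigma(x)$.

\emph{Assumption \ref{A1}.} The set $K_1(-\sigma)=\{x\mid\Theta(x,\sigma)\le9r^2\}$ is convex.

\emph{Assumption \ref{A2}.} We check it at every $x\in\R^n$, with $\sigma=\sigma(x)$. The function $\Theta(\cdot,\sigma)$ is the sum of the squared distances to a polyhedron and to a cylinder, so its gradient is $4$-Lipschitz. We have $\nabla_x\Theta=2(Z-Y)$, where
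\[
Y=\Big((\gamma_0(\sigma)-t)_+,\ \sum_j(\gamma(\sigma-j)-y_j)_+e_j\Big),\qquad Z=\Big(0,\ (\|y\|-\varrho(\sigma))_+\frac y{\|y\|}\Big),
\]
and $\|Y\|^2+\|Z\|^2=9r^2$. If $Z\ne0$, then $\|y\|>R/4$. Also, $y_j<2\Delta$ whenever the $j$-th coefficient of $Y$ is nonzero. Thus
\[
\ip YZ\le\frac{2\Delta\sqrt T}{R/4}\|Y\|\|Z\|\le\frac12\|Y\|\|Z\| .
\]
It follows that $\|Z-Y\|^2\ge\frac92r^2$, and so $\|\nabla_x\Theta\|\ge4r$. Since $\nabla f_1=\nabla_x\Theta/\partial_\sigma\Theta$, the claim follows from \eqref{suff} applied to $\Theta(\cdot,\sigma)$.

\emph{Assumption \ref{A3}.} We have $\Theta(0,0)=(3r-3h)^2<9r^2$, so $f_1(0)<0$ and
\[
K_1(f_1(0))\subseteq K_1(0)\subseteq\{t\ge-3h,\ \|y\|\le R/2+3r\}.
\]
By symmetry, $|t|\le3h$ on $\LL_0$. Hence $\LL_0\subseteq B(0,R/2+6r)\subseteq B(0,R)$. Likewise, $|t|\le3h+H$ on $\NN_H$.

\emph{Property {\rm(a)}.} Let $x\in\NN_H$ with $y_k=0$. If $h=r$, then $\Theta(x,k)\ge\Delta^2>9r^2$. If $h<r$, then $H\le h$, so $t\le4h$ and
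\[
\Theta(x,k)\ge(3r-7h)_+^2+\Delta^2\ge9r^2-42rh+49rh>9r^2 .
\]
In both cases,
\begin{equation}\label{chain}
\sigma(x)<k .
\end{equation}
Suppose also that $y_j=0$ for all $j>k$. For these $j$ we have $\gamma(\sigma(x)-j)<0=y_j$, so the corresponding terms of $\Theta$ vanish near $(x,\sigma(x))$. Near $x$, the function $f_1$ thus agrees with the function defined by the sum over $j\le k$ alone. The same holds for $f_2$, because $\NN_H$ is symmetric under $t\mapsto-t$.

\emph{Property {\rm(b)}.} Let $x\in\LL_0$ with $y_T=0$. By \eqref{chain}, $f_i(x)>-T$ for all $i$. Put $w=(0,2\Delta\sum_je_j)$. Since $\|w\|\le R/8$ and $2h\le\Delta\le R/16$, the last term of $\Theta(\cdot,T)$ vanishes on $B(w,2h)$. The distance from $w$ to the polyhedron is $\gamma_0(T)=3r-2h$. So $\Theta(\cdot,T)\le9r^2$ on $B(w,2h)$. By symmetry, all objectives are at most $-T$ on this ball. Hence $\rho(x)\ge2h>\eps$, and Lemma \ref{resist} applies.
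\end{proof}

\subsection{The cost of the accuracy}

The second family is convex. It adapts Nesterov's quadratic chain \cite{Nes04} so that the whole initial level set has the required size.

\begin{thm}\label{lowerB}
Let $T=\lfloor R/(52\sqrt{r\eps})\rfloor$ and $n>(m+1)T$. Every deterministic method needs at least $T$ rounds to find an $\eps$-solution of some problem satisfying Assumptions \ref{A1}--\ref{A3}.
\end{thm}
\begin{proof}
Assume $T\ge1$. Put $\beta=\sqrt{\eps/(rT)}$ and
\[
Q(y)=\frac1{16r}\sum_{j=1}^{T-1}(y_j-y_{j+1})^2+\frac{\|y\|^2}{32rT^2},\qquad \phi(y)=Q(y)-\beta y_1,\qquad f_1(t,y)=\phi(y)-t .
\]
Then $0\preceq\nabla^2\phi\preceq r^{-1}I$ and $\|\nabla f_i\|\ge1$. So Assumptions \ref{A1} and \ref{A2} hold, by \eqref{suff}. Property (a) of Lemma \ref{resist} is clear from the formula.

Some $|y_j|$ is at most $\|y\|/\sqrt T$. By the Cauchy--Schwarz inequality,
\[
|y_1|\le\frac{\|y\|}{\sqrt T}+\Big(T\sum_{j<T}(y_j-y_{j+1})^2\Big)^{1/2}\le\sqrt{48rT\,Q(y)} .
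\]
Hence $\phi\ge Q-\sqrt{48\eps Q}\ge-12\eps$, and $\phi\le0$ implies $Q\le48\eps$. On $\LL_0=\{|t|\le-\phi(y)\}$ we therefore have $|t|\le12\eps$ and $\|y\|\le40T\sqrt{r\eps}$. This gives Assumption \ref{A3}.

At the point $16rT\beta\sum_je_j$, the value of $\phi$ is $-8\eps$. If $y_T=0$, then $\phi(y)\ge y_1^2/(16rT)-\beta y_1\ge-4\eps$. Let $y^*$ minimize $\phi$. For any $x=(t,y)$ with $y_T=0$, and any $x'\in B((t,y^*),2\eps)$, we obtain
\[
f_i(x')\le f_i(t,y^*)+2\eps+\frac{2\eps^2}r\le f_i(t,y^*)+4\eps\le f_i(x).
\]
So such a point $x$ is not an $\eps$-solution, and Lemma \ref{resist} applies with $H=\infty$.
\end{proof}

Theorems \ref{rate}, \ref{upper}, \ref{lowerA} and \ref{lowerB} together prove Theorem \ref{main}.

\end{document}
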